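# A SHORT CONVERGENCE PROOF FOR THE NOOR–HUANG SCHEME FOR A SYSTEM OF QUASI VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Noor and Huang on the strong convergence of a projection scheme for a system of quasi variational inequalities with two relaxed cocoercive Lipschitzian operators. The conditions on the operators, the moving sets and the parameters are theirs, read as in their proof, with two misprints corrected. A single nonincreasing quantity eventually bounds both errors. Neither a fixed point reformulation nor a lemma on perturbed recursive inequalities is needed.

*Mathematics subject classification (2020):* 49J40, 47J25, 65K15.

*Key words and phrases:* system of quasi variational inequalities, projection method, relaxed $(\gamma,r)$-cocoercive mappings, strong convergence.

## 1. Introduction

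A quasi variational inequality is a variational inequality whose constraint set moves with the unknown. Projection methods are a standard tool for both kinds of problem. For systems with relaxed cocoercive operators on a fixed set, they were studied by Verma [7] and by Huang and Noor [3]. Noor and Huang [5, Theorem 3.1] extended the analysis to moving sets. They rewrite the system as two fixed point equations, estimate the two halves of the iteration separately, and arrive at a recursive inequality with an error term, to which they apply a lemma of Weng [8]. Saeidi [6] and Agarwal, Soori and O'Regan [1] later simplified related results for a fixed set. For the theorem on moving sets we know of no proof other than that of [5].

In this paper we prove that theorem without forming the perturbed recursion. The error term arises because the second step of the scheme averages in a point that approximates $x^*$, although the target of that step is $y^*$. The same step also contains a strict contraction, whose gain is discarded in [5]. Above any fixed tolerance, this gain eventually outweighs the error, and two inequalities then give the convergence of both sequences at once. From Hilbert space theory we use only the existence of the nearest point projection and the Cauchy–Schwarz inequality.

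## 2. Basic Results

Throughout, $H$ is a real Hilbert space, and $P_Cw$ is the point nearest to $w$ in a nonempty closed convex set $C\subset H$. We are given nonempty closed convex subsets $K$ and $K(x,y)$ of $H$, for $x,y\in H$, operators $T_1,T_2:K\times K\to H$, and constants $\rho,\eta>0$.

A solution of the system of quasi variational inequalities (SQVID) is a pair $x^*,y^*\in K$ with $x^*\in K(y^*,x^*)$, $y^*\in K(x^*,y^*)$ and

$$\langle \rho T_1(y^*,x^*)+x^*-y^*,\,x-x^*\rangle\geqslant 0,\quad \forall x\in K(y^*,x^*),\tag{1}$$

$$\langle \eta T_2(x^*,y^*)+y^*-x^*,\,x-y^*\rangle\geqslant 0,\quad \forall x\in K(x^*,y^*).\tag{2}$$

The case $K(x,y)\equiv K$ is the system of [3].

**DEFINITION 2.1.** Let $\gamma,r,\mu>0$. A mapping $T:K\times K\to H$ is *relaxed $(\gamma,r)$-cocoercive and $\mu$-Lipschitzian in the first variable* if, for all $u,v,t,s\in K$, the differences $g=T(u,v)-T(t,s)$ and $h=u-t$ satisfy

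$$\langle g,h\rangle\geqslant-\gamma\|g\|^2+r\|h\|^2,\qquad \|g\|\leqslant\mu\|h\|.$$

The next condition is taken from [5], where it is credited to Noor; see [4].

**ASSUMPTION 2.1.** *There is $\nu\in(0,1)$ such that*

$$\|P_{K(u,v)}w-P_{K(t,s)}w\|\leqslant\nu\|u-t\|,\quad\forall u,v,t,s,w\in H.$$

One estimate serves for both (1) and (2). Its proof combines the classical argument for the nonexpansiveness of projections with the usual expansion of a square, as in [5, 6, 7].

**LEMMA 2.1.** *Let Assumption 2.1 hold, let $T$ be as in Definition 2.1, and put $m=r-\gamma\mu^2$. Let $\lambda>0$ satisfy*

$$\left|\lambda-\frac{m}{\mu^2}\right|<\frac{\sqrt{m^2-\mu^2(2\nu-\nu^2)}}{\mu^2}.\tag{3}$$

*Suppose that $t,s\in K$, $s\in K(t,s)$ and*

$$\langle\lambda T(t,s)+s-t,\,x-s\rangle\geqslant0,\quad\forall x\in K(t,s).\tag{4}$$

*Then there is $\theta\in(0,1)$ such that*

$$\|P_{K(u,v)}[u-\lambda T(u,v)]-s\|\leqslant\theta\|u-t\|,\quad\forall u,v\in K.$$

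*Proof.* Let $g,h$ be as in Definition 2.1, so that $\langle g,h\rangle\geqslant m\|h\|^2$. Put $w=u-\lambda T(u,v)$ and $p=P_{K(t,s)}w$.

The function $\tau\mapsto\|p+\tau(s-p)-w\|^2$ on $[0,1]$ is smallest at $0$, and differentiating there gives $\langle w-p,p-s\rangle\geqslant0$. Adding (4) with $x=p$, we get $\|p-s\|^2\leqslant\langle h-\lambda g,p-s\rangle$. By the Cauchy–Schwarz inequality,

$$\|p-s\|^2\leqslant\|h-\lambda g\|^2\leqslant(1-2\lambda m+\lambda^2\mu^2)\|h\|^2.$$

Squaring (3) gives $1-2\lambda m+\lambda^2\mu^2<(1-\nu)^2$. Hence $\|p-s\|\leqslant\kappa\|h\|$ for some $\kappa\in[0,1-\nu)$ independent of $u,v$. By Assumption 2.1, $\|P_{K(u,v)}w-p\|\leqslant\nu\|h\|$, so we can take $\theta=\kappa+\nu$. □

## 3. Iterative Algorithms and Convergence

We now recall the scheme of [5] and prove its convergence.

**ALGORITHM 3.1.** Given $x_0,y_0\in K$ and $a_n,b_n\in[0,1]$, set, for $n\geqslant0$,

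$$x_{n+1}=(1-a_n)x_n+a_np_n,\qquad p_n=P_{K(y_n,x_n)}[y_n-\rho T_1(y_n,x_n)],\tag{5}$$

$$y_{n+1}=(1-b_n)x_{n+1}+b_nq_{n+1},\qquad q_{n+1}=P_{K(x_{n+1},y_n)}[x_{n+1}-\eta T_2(x_{n+1},y_n)].\tag{6}$$

As in [5], these formulas presuppose that the iterates lie in $K$, where the operators are defined. This is automatic if every $K(x,y)$ is contained in $K$, and in particular if $K=H$.

**THEOREM 3.1** (Noor and Huang [5]). *Let $(x^*,y^*)$ solve SQVID, and let Assumption 2.1 hold. For $i=1,2$, let $T_i$ be relaxed $(\gamma_i,r_i)$-cocoercive and $\mu_i$-Lipschitzian in the first variable, in the sense of Definition 2.1. With $\lambda_1=\rho$ and $\lambda_2=\eta$, suppose that*

$$\left|\lambda_i-\frac{r_i-\gamma_i\mu_i^2}{\mu_i^2}\right|<\frac{\sqrt{(r_i-\gamma_i\mu_i^2)^2-\mu_i^2(2\nu-\nu^2)}}{\mu_i^2},\qquad r_i>\gamma_i\mu_i^2+\mu_i\sqrt{\nu(2-\nu)}.\tag{7}$$

*If $\sum_{n=0}^\infty a_n=\infty$ and $b_n\to1$, then the sequences generated by Algorithm 3.1 from any $x_0,y_0\in K$ satisfy $x_n\to x^*$ and $y_n\to y^*$ strongly.*

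*Proof.* Apply Lemma 2.1 to (1) and to (2), and let $\theta<1$ be the larger of the two constants. Then, for $n\geqslant1$,

$$\|p_n-x^*\|\leqslant\theta\|y_n-y^*\|,\qquad\|q_n-y^*\|\leqslant\theta\|x_n-x^*\|.\tag{8}$$

Fix $\varepsilon>0$ and put

$$R_n=\max\{\varepsilon,\|x_n-x^*\|\},\qquad\delta=(1-\theta)\varepsilon,$$

so that $\theta R_n\leqslant R_n-\delta$. Since $b_n\to1$, there is $N\geqslant1$ with $(1-b_{n-1})\|x^*-y^*\|\leqslant b_{n-1}\delta$ for all $n\geqslant N$. For these $n$, we use (8) first in (6) and then in (5):

$$\|y_n-y^*\|\leqslant(1-b_{n-1})\big(R_n+\|x^*-y^*\|\big)+b_{n-1}(R_n-\delta)\leqslant R_n,\tag{9}$$

$$\|x_{n+1}-x^*\|\leqslant(1-a_n)R_n+a_n(R_n-\delta)=R_n-\delta a_n.\tag{10}$$

Thus $R_{n+1}\leqslant\max\{\varepsilon,R_n-\delta a_n\}$ for $n\geqslant N$. Since $\sum a_n=\infty$, the sequence $R_n$ must reach $\varepsilon$ at some $n\geqslant N$, and it then stays there. By (9) and the definition of $R_n$, both $\|x_n-x^*\|$ and $\|y_n-y^*\|$ are at most $\varepsilon$ from then on. □

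**REMARK 3.1.** Showing that a sequence decreases until it reaches a tolerance, and cannot exceed it afterwards, is a familiar device in the study of Mann iterations, and we do not claim it as new. The simplification lies in (9). The last line of [5, (15)] replaces the factor $1-b_n(1-\theta_2)$ by $1$, which leaves the error $(1-b_n)\|x^*-y^*\|$ to be handled by Weng's lemma. In (9) the margin $\delta$ absorbs this error at the step where it arises. Consequently (10) has no error term, and $y_n$ needs no separate limit argument.

**REMARK 3.2.** At three points we have stated the hypotheses as they are used in the proof in [5]. Nothing is lost, because in each case the other reading makes the theorem false. In the examples below, $H=K=\mathbb R$, $\nu=1/2$ and $a_n=b_n=1$. Unless otherwise specified,

$$K(x,y)=\mathbb R,\qquad T_i(u,v)=u,\qquad \mu_i=\gamma_i=1,\qquad r_i=2,\qquad\rho=\eta=1.$$

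(a) The radicand in [5, (7)] is printed with $\gamma_1$ in place of $\gamma_2$. Take $\gamma_1=10$, $r_1=11$, $\rho=3/4$ and $\eta=5$. The printed conditions hold and $(0,0)$ is a solution, but $y_{n+1}=-y_n$.

(b) The membership condition is printed in [5] as $x^*,y^*\in K(x^*,y^*)$, whereas [5, (9)] requires $x^*\in K(y^*,x^*)$. Take $K(x,y)=[x/2,\infty)$ and $T_2(u,v)=u-1$. The pair $(0,1)$ satisfies (1), (2) and the printed condition, but the iteration started at $(1/2,1)$ stays at $(1/2,1)$.

(c) The phrase "in the first variable" is not defined in [5]. The estimates [5, (12), (14)] use it with different second arguments, as in Definition 2.1. This is restrictive, since it forces $T(u,v)$ to be independent of $v$; see Benhadid [2] for a critique of the use of this notion. However, it is not enough to assume the inequalities for equal second arguments only. The operator $T_1(u,v)=u+v$ satisfies them in that weaker sense and $(0,0)$ is a solution, but $x_{n+1}=-x_n$.
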